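\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathrm{E}_\mu}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\begin{document}
\title{A Polynomial-Time Approximation Scheme for Multiple-Model Linear Regression in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiple-Model Linear Regression in High Dimension}
\institute{}
\maketitle

\begin{abstract}
Multiple-model linear regression (MMLR) splits a dataset into $m$ subsets of any shape and fits a linear model to each, so as to minimize the total squared error. On arbitrary high-dimensional data it is NP-hard to approximate within any factor, even for $m=2$. This paper gives an approximation scheme for explanatory variables drawn from any unknown log-concave distribution, such as the uniform distribution on a convex body. Nothing is assumed about the responses. For fixed $m$, $\alpha$ and $\epsilon$, the algorithm returns $m$ linear models whose error is at most $1+\epsilon$ times that of every solution in which each subset holds an $\alpha$ fraction of the data, up to an exponentially small additive term. It needs polynomially many data points, and its running time is linear in their number and polynomial in the dimension. The method also gives polynomial-time list-decodable regression for every log-concave distribution that can be sampled, and proper agnostic learning of functions of halfspaces under every log-concave distribution.
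\end{abstract}

\section{Introduction}

A large dataset often follows different linear laws in different parts. Let $\bm{DS}=\{(x_i,y_i)\}$ consist of $n$ points, each with $k$ explanatory variables $x_i\in\R^k$ and a response $y_i\in\R$. In the formulation of Lyu and Li \cite{LyuLi}, \emph{multiple-model linear regression} (MMLR) asks for a partition of $\bm{DS}$ into at most $m$ subsets of size at least $n_0$, and a linear model for each subset, with the least total squared error. The subsets may have any shape. The same objective is studied under the names clusterwise regression \cite{Spath}, switching regression \cite{Lauer} and min-loss regression \cite{Pal}.

Lyu and Li look for a nearly optimal solution in time linear in $n$, assuming uniformly distributed explanatory variables. Their heuristic fits a model on a small hypercube and then collects the points that agree with it. They leave high dimension open, since small hypercubes then contain too few points. The other known approaches have the following limitations.

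1. Algorithms for arbitrary data take time exponential in $k$ \cite{Lauer}. Deciding whether two linear models fit a dataset exactly is NP-hard \cite{Yi,Lauer}, so some assumption is needed for any approximation ratio.

2. The algorithms for mixtures of linear regressions \cite{LiLiang,CLS,DKimplicit,Cao} assume that the responses are generated by $m$ true models, chosen independently of $x$. For Gaussian $x$ and Gaussian noise, Cao, Qi and Wang \cite{Cao} recently reached time polynomial in both $k$ and $m$. Zhou \cite{Zhou} treats self-selection, where a prescribed rule chooses the model. These results do not cover arbitrary subsets or misspecified responses. For such data, the guarantee for alternating minimization in \cite{Pal} needs a good starting point.

3. List-decodable regression \cite{KKK,RY} finds a model that fits an $\alpha$ fraction of the data, whatever the rest looks like. It loses a factor depending on $\alpha$ in the error, and it needs a sum-of-squares certificate of anti-concentration. These certificates were constructed for rotationally invariant distributions. Their extension to bounded product distributions, which include the uniform distribution on a box, takes quasi-polynomial time \cite{BKRTV}.

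This paper assumes only that the $x_i$ are drawn from a log-concave distribution, which the algorithm does not know. An adversary may choose the responses after seeing all the $x_i$. Let $\OPT_{m,\alpha}$ be the least mean squared error for $n_0=\alpha n$. The main result, Theorem~\ref{thm:main}, states that for $n\ge(2k)^C$ and any integer $h\ge1$ one can find $m$ linear models with mean squared error at most
\[
(1+\epsilon)\,\OPT_{m,\alpha}+4^{-h}\cdot\frac1n\sum_i y_i^2
\]
in time $O(n(2k)^Ch^3)$, where $C$ depends only on $m$, $\alpha$ and $\epsilon$. To my knowledge, no such scheme was known even for two models and Gaussian $x$. Algorithm~\ref{alg:outline} is an outline.

\begin{algorithm}[ht]
\caption{Outline}\label{alg:outline}
Guess the optimal root mean squared error $\sigma$ within a factor $2$\;
By halving an error scale repeatedly, find a short list that contains every optimal model up to error $O(\sigma)$\;
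Refine each $m$-tuple from the list by random walks of $O(\log k)$ steps\;
Return the best tuple found, and assign each point to its best model\;
\end{algorithm}

Lines 2 and 3 use the same principle. Consider the difference between the unknown optimal models and the current ones. If the loss cannot tell this difference from noise independent of the data point, then it can be replaced by a constant, and the current slopes are already good enough. Otherwise the loss values are correlated with a polynomial of the difference. Solving a Poisson equation for the loss values then gives a random step that improves the slopes with constant probability. The number of steps needed is proportional to the Poincar\'e constant of the data. By a theorem of Klartag \cite{Klartag} this constant is $O(\log k)$, so an entire walk succeeds with probability $k^{-O(1)}$.

The closest earlier technique is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ}. They learn a halfspace under the Gaussian distribution from the gradients of a fitted polynomial, and they average over the directions in which these gradients are small. Their argument uses the Hermite expansion and the independence of orthogonal Gaussian coordinates. The Poisson equation that takes their place here is solved as in the construction of Stein kernels by Courtade, Fathi and Pananjady \cite{CFP}. Descent by random steps was used for mixtures by Li and Liang \cite{LiLiang}. Polynomial approximation under log-concave distributions was used for learning in \cite{KKMS,KKM}, where the output is not a member of the class being learned.

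This paper makes three contributions.
\begin{itemize}
\item It gives the approximation scheme above. The scheme also competes with solutions that have arbitrarily small subsets, if $\epsilon n$ points may be discarded.
\item It gives a polynomial-time algorithm that lists, up to a small error, all linear models that fit an $\alpha$ fraction of the data. No certificate of anti-concentration is used. Given unlabeled samples from the distribution, the other points may also have corrupted explanatory variables.
\item It shows that functions of a fixed number of halfspaces can be learned properly and agnostically under every log-concave distribution, in polynomial time for each fixed accuracy.
\end{itemize}

Section 2 defines the problem. Section 3 develops the random walk. Section 4 presents and analyzes the algorithms, and Section 5 discusses what remains open. The longer proofs are in the appendix.

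\section{Preliminaries and Problem Definition}

\subsection{Designs and Log-Concave Distributions}

A \emph{linear model} is an affine function on $\R^k$. Running times count operations on real numbers, including square roots and random choices.

A \emph{design} is a list $x_1,\dots,x_n\in\R^k$ with weights $\omega_i\ge0$ that sum to $1$. The weights are $1/n$ in every application except Corollary~\ref{cor:list}. The symbols $\E$, $\Var$ and $\Cov$ refer to an index $i$ drawn with these weights. For a scalar or vector function $g$ of the index, $\|g\|=(\E|g|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm. A function of $x$ is evaluated at $x_i$.

A design is \emph{normalized} if $\E x=0$ and $\E xx^\top=I$. An affine map $A(x)=Wx+b$ then has $\|A\|^2=\|W\|_F^2+|b|^2$.

A distribution $\mu$ on $\R^k$ is \emph{log-concave} if it has a density whose logarithm is concave. Write $\Em$ for its expectation and $\|\cdot\|_\mu$ for its $L^2$ norm. The following published results hold for every such $\mu$, with an absolute constant $c$.
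\begin{description}
\item[(F1)] Every polynomial $p$ satisfies $\Var_\mu\, p\le c\ln(2k)\,\|\Sigma\|_{\rm op}\,\Em|\nabla p|^2$, where $\Sigma$ is the covariance matrix of $\mu$ \cite{Klartag}.
\item[(F2)] If $\deg p\le D$ and $r\ge2$, then $(\Em|p|^r)^{1/r}\le(cr)^D\|p\|_\mu$ \cite{CW}.
\item[(F3)] If $f\ne0$ is affine and $t>0$, then $\mu\{|f|\le t\|f\|_\mu\}\le ct$ \cite{CW}.
\end{description}

The algorithms need only one deterministic property of the design.

\begin{definition}[Regular design]\label{def:reg}
For $D\ge2$, a design is \emph{$D$-regular} if there is a log-concave $\mu$ such that
\[
\tfrac1{20}\,\Em p^2\le\E p^2\le20\,\Em p^2
\]
for all polynomials $p$ of degree at most $D$.
\end{definition}

A regular design has an invertible covariance matrix. Regularity and the class of linear models are preserved by invertible affine changes of $x$. Hence a regular design may be assumed to be normalized, at a cost of $O(nk^2+k^3)$ operations.

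\subsection{Multiple-Model Linear Regression}

\begin{definition}[Optimal MMLR error]
For $0\le\alpha\le1$, let $\OPT_{m,\alpha}$ be the minimum of
\[
\frac1n\sum_j\sum_{i\in S_j}\bigl(y_i-f_j(x_i)\bigr)^2
\]
over all partitions of $\bm{DS}$ into at most $m$ subsets $S_j$ with $|S_j|\ge\alpha n$, and all linear models $f_j$.
\end{definition}

A tuple $\bm f=(f_1,\dots,f_m)$ defines a partition by sending each point to its best model. Its error is
\[
\cost(\bm f)=\frac1n\sum_i\min_j\bigl(y_i-f_j(x_i)\bigr)^2 .
\]
Let $\cost_\epsilon(\bm f)$ be the same expression with the $\lfloor\epsilon n\rfloor$ largest terms of the sum omitted. The goal is a tuple whose cost is close to $\OPT_{m,\alpha}$ or smaller. The bound $\alpha n$ restricts the solutions used for comparison. It is not imposed on the subsets of the output.

Finally, a model $f$ \emph{fits weight $\alpha$ within $\sigma$} if the points with $|y_i-f(x_i)|\le\sigma$ have total weight at least $\alpha$.

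\section{Mathematical Foundations}

\subsection{Lemmas related to Regular Designs}

The four lemmas of this subsection are proved in Appendix~\ref{app:design}. From now on $C_0\ge1$ is a sufficiently large absolute constant, and $P=C_0\ln(2k)$.

\begin{lemma}\label{lem:sample}
For every $D$ there is $C_D$ with the following property. If $n\ge C_D(k+1)^{2D}$ points are drawn independently from a log-concave $\mu$, then with probability at least $0.99$ all polynomials of degree at most $D$ satisfy $\frac12\Em p^2\le\E p^2\le\frac32\Em p^2$.
\end{lemma}

\begin{lemma}\label{lem:basic}
On a normalized $D$-regular design,
\begin{align}
\Var\,p&\le P\,\E|\nabla p|^2&&\text{for every polynomial $p$ with $\deg p\le D$},\label{eq:poin}\\
\E|A(x)|^{2j}&\le(2j)!\,(C_0\|A\|)^{2j}&&\text{for every affine map $A$ and $1\le j\le D$}.\label{eq:mom}
\end{align}
\end{lemma}

Inequality \eqref{eq:mom} has no factor that depends on $k$. For this reason the degrees supplied by the next lemma do not depend on $k$.

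\begin{lemma}\label{lem:approx}
Let $\varphi:\R^m\to\R$ be bounded and continuous, and let $L,\eta>0$. There are a polynomial $q$, an integer $D\ge\deg q$ and a number $H>0$ such that every random vector $s$ with $\mathrm E|s|^{2j}\le(2j)!\,L^{2j}$ for $1\le j\le D$ satisfies
\[
\mathrm E\bigl(\varphi(s)-q(s)\bigr)^2\le\eta^2,\qquad \mathrm E|\nabla q(s)|^2\le H^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:small}
For every $\beta\in(0,1]$ there is $D$ such that the following holds on every $D$-regular design. If an affine function $f$ has $|f|\le u$ on a set of weight at least $\beta$, then $\|f\|\le C_0u/\beta$.
\end{lemma}

\subsection{Theorem related to Decoupling}

The next lemma solves a Poisson equation among the polynomials of degree at most $D$.

\begin{lemma}\label{lem:poisson}
On a normalized $D$-regular design, for every $g\in\R^n$ there is a polynomial $F$ of degree at most $D$ with
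\begin{equation}\label{eq:poisson}
\E\langle\nabla F,\nabla p\rangle=\Cov(g,p)\qquad\text{whenever }\deg p\le D .
\end{equation}
Every solution satisfies $\E|\nabla F|^2\le P\|g\|^2$, and one can be computed in time $n(2k)^{O(D)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:poin}, $|\Cov(g,p)|\le\sqrt P\,\|g\|\,\|\nabla p\|$. So $\Cov(g,\cdot)$ is a well-defined linear functional, of norm at most $\sqrt P\|g\|$, on the space of gradients restricted to the design. The Riesz representation theorem gives $F$ and the bound. In the monomial basis, \eqref{eq:poisson} is a linear system with at most $(k+1)^D$ unknowns.
\qed\end{proof}

Give each data point its own loss function $\ell_i:\R^m\to\R$, computable in constant time. Call the losses \emph{$B$-moderate} if there are numbers $\kappa_i\ge0$ with $\|\kappa\|\le B$ and
\begin{equation}\label{eq:moderate}
|\ell_i(a)-\ell_i(a')|\le(\kappa_i+|a|+|a'|)\,|a-a'|\qquad\text{for all }a,a'\in\R^m .
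\end{equation}
No convexity is required, and $\ell_i$ may depend on $i$ in any way.

The procedure \emph{Walk} has as parameters a degree $D$, a finite grid $Z\subset\R^m$, a step size $\lambda$ and a length $N$. It starts from the $m\times k$ matrix $W=0$ and performs the following steps $N$ times.

Step 1: Choose $z\in Z$ and $j\in\{1,\dots,m\}$ uniformly at random.

Step 2: Solve \eqref{eq:poisson} for $g_z(i)=\ell_i(Wx_i+z)-\ell_i(Wx_i)$.

Step 3: Draw independent uniform signs $\tau_i$, set $\xi=\sum_i\tau_i\sqrt{\omega_i}\,\nabla F(x_i)$, and add $\lambda\xi$ to row $j$ of $W$.

For a failure probability $\zeta\le\frac12$, the procedure \emph{Decouple} makes $\lceil(16m|Z|)^N\ln(1/\zeta)\rceil$ independent runs of \emph{Walk} and returns all the matrices visited.

\begin{theorem}[Decoupling]\label{thm:dec}
Let $m,B\ge1$ and $\epsilon\in(0,1]$. There are $D$, $Z$ and $C$ depending only on $m,B,\epsilon$, and $\lambda$ and $N$ depending also on $k$, for which the following holds on every normalized $D$-regular design.

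Decouple returns $O((2k)^C\ln\frac1\zeta)$ matrices in time $O(n(2k)^C\ln\frac1\zeta)$. Suppose that the losses are $B$-moderate, and fix an affine map $A^*(x)=W^*x+b^*$ into $\R^m$ with $\|A^*\|\le B$. Then, with probability at least $1-\zeta$, some returned matrix $W$ satisfies both
\begin{align}
\E_i\E_{i'}\,\ell_i\bigl(Wx_i+(W^*-W)x_{i'}+b^*\bigr)&\le\E_i\,\ell_i(A^*(x_i))+\epsilon,\label{eq:deca}\\
\min_{z\in Z}\ \E_i\,\ell_i(Wx_i+z)&\le\E_i\,\ell_i(A^*(x_i))+\epsilon,\label{eq:decb}
\end{align}
where $i$ and $i'$ are independent indices.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dec}.
\qed\end{proof}

Inequality \eqref{eq:deca} says that the part of $A^*$ not yet found can be evaluated at an unrelated point at little cost. It will be used to locate the models. Inequality \eqref{eq:decb} will be used to refine them.

\section{Algorithm and Analysis}

\subsection{Algorithm}

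Algorithm~\ref{alg:list} finds the models that fit weight $\alpha$ within $\sigma$. It uses the constants
\[
\beta=\frac{\alpha^2}{16},\qquad\Gamma=\frac{C_0}{\beta},\qquad\rho=\frac{\sqrt\alpha}{8},\qquad\delta=\frac{\rho}{4\Gamma},\qquad K(\alpha)=\frac{2\Gamma}{\delta}=O(\alpha^{-9/2}).
\]
Let $\psi:\R\to[0,1]$ equal $1$ on $[-\delta,\delta]$, vanish outside $[-2\delta,2\delta]$, and be linear on the two remaining intervals.

\begin{algorithm}[ht]
\caption{List$(\alpha,\sigma)$}\label{alg:list}
\KwIn{a normalized design, responses $y_i$, $\alpha\in(0,1]$ and $\sigma>0$}
\KwOut{a list $\mathcal L$ of linear models}
$R\leftarrow$ the least integer $R\ge1$ with $2^{R-1}\sigma/\delta\ge\sigma+\|y\|\sqrt{2/\alpha}$\;
$t\leftarrow2^{R-1}\sigma/\delta$, $\mathcal L\leftarrow\{0\}$\;
\For{$R$ rounds}{
 $\mathcal C\leftarrow\emptyset$\;
 \For{each $f_0\in\mathcal L$}{
  $r_i\leftarrow(y_i-f_0(x_i))/t$ and $\ell_i(a)\leftarrow-\psi(r_i-a)$ for all $i$\;
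  run \emph{Decouple} with $m=1$, $B=1/\delta$, accuracy $\alpha/2$ and $\zeta=\alpha/(400R)$\;
  add $f_0+t(Wx+b)$ to $\mathcal C$ for all returned $W$ and all $b\in\rho\mathbb Z$ with $|b|\le3\Gamma+1$\;
 }
 keep in $\mathcal C$ only the models that fit weight $\alpha/2$ within $t/2$\;
 $\mathcal L\leftarrow$ a maximal subset of $\mathcal C$ with pairwise distances greater than $\Gamma t$\;
 $t\leftarrow t/2$\;
}
\Return $\mathcal L$\;
\end{algorithm}

Each round produces polynomially many candidates and then cuts the list back to constant size. Thus the cost of the rounds is added and not multiplied.

Algorithm~\ref{alg:main} is the approximation scheme. In it, $K_1=K(\alpha/2)\sqrt{2/\alpha}$. The truncation level $\Lambda$ is $\infty$ unless stated otherwise. The case $y=0$ is trivial and is excluded.

\begin{algorithm}[ht]
\caption{Fit$(\bm{DS},m,\alpha,\epsilon,h)$}\label{alg:main}
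\KwOut{a tuple of $m$ linear models}
normalize the design, and set $\mathcal C\leftarrow\{(0,\dots,0)\}$\;
\For{$\sigma=\|y\|,\ \|y\|/2,\ \dots,\ 2^{-h}\|y\|$}{
 $\mathcal L\leftarrow\mathrm{List}(\alpha/2,\ \sigma\sqrt{2/\alpha})$\;
 \For{each $(f_1,\dots,f_m)\in\mathcal L^m$}{
  $r_{ij}\leftarrow(y_i-f_j(x_i))/\sigma$ and $\ell_i(a)\leftarrow\min\{\Lambda,\ \min_j(r_{ij}-a_j)^2\}$\;
  run \emph{Decouple} with $B=3+2\sqrt mK_1$, accuracy $\epsilon/8$ and $\zeta=0.01$\;
  add $\bigl(f_j+\sigma(Wx+z)_j\bigr)_{j\le m}$ to $\mathcal C$ for all returned $W$ and all $z\in Z$\;
 }
}
\Return the member of $\mathcal C$ of least cost\;
\end{algorithm}

\subsection{Analysis}

\begin{theorem}[Listing the models]\label{thm:list}
For every $\alpha\in(0,1]$ there are $D$ and $C$ such that the following holds on every normalized $D$-regular design, for all responses and all $\sigma>0$. Algorithm~\ref{alg:list} returns at most $4/\alpha$ models in time $O(n(2k)^C\log^2(2+\|y\|/\sigma))$. With probability at least $0.99$, every model $f^*$ that fits weight $\alpha$ within $\sigma$ satisfies $\|f-f^*\|\le K(\alpha)\sigma$ for some returned $f$.
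\end{theorem}

\begin{proof}
See Appendix~\ref{app:list}.
\qed\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge1$ and $\alpha,\epsilon\in(0,1]$. There is $C=C(m,\alpha,\epsilon)$ such that the following holds. Draw $x_1,\dots,x_n$ independently from any log-concave distribution on $\R^k$, where $n\ge(2k)^C$. Let the responses be arbitrary functions of the whole sample, and let $h\ge1$ be an integer. In time $O(n(2k)^Ch^3)$ and with probability at least $0.9$, one can compute $m$-tuples of linear models $\bm f$ and $\bm f'$ with
\begin{align*}
\text{\rm(a)}\quad&\cost(\bm f)\le(1+\epsilon)\,\OPT_{m,\alpha}+4^{-h}\|y\|^2,\\
\text{\rm(b)}\quad&\cost_\epsilon(\bm f')\le(1+\epsilon)\,\OPT_{m,0}+4^{-h}\|y\|^2 .
\end{align*}
\end{theorem}

\begin{proof}
Let $D$ be large enough for all the uses of Theorems~\ref{thm:dec} and~\ref{thm:list} below. By Lemma~\ref{lem:sample}, the design is $D$-regular with probability at least $0.99$. This event does not involve the responses.

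(a) Run Algorithm~\ref{alg:main}. Let $f_1^*,\dots,f_m^*$ be optimal models, with repetitions if there are fewer than $m$, and put $\sigma_*^2=\OPT_{m,\alpha}$. The zero model shows that $\sigma_*\le\|y\|$. Consider the smallest $\sigma$ in line 2 with $\sigma\ge\sigma_*$. It satisfies
\begin{equation}\label{eq:sigma}
\sigma^2\le4\sigma_*^2+4^{-h}\|y\|^2 .
\end{equation}
By Markov's inequality, at most $\alpha n/2$ points have a residual larger than $\sigma\sqrt{2/\alpha}$ in the optimal solution. Each $f_j^*$ therefore fits weight $\alpha/2$ within $\sigma\sqrt{2/\alpha}$. By Theorem~\ref{thm:list}, with probability at least $0.99$ some tuple in line 4 has $\|f_j-f_j^*\|\le K_1\sigma$ for all $j$.

For this tuple let $A^*=((f_j^*-f_j)/\sigma)_{j\le m}$. Then $\|A^*\|\le\sqrt mK_1$, and
\begin{equation}\label{eq:target}
\E_i\,\ell_i(A^*(x_i))\le\sigma_*^2/\sigma^2+\epsilon/8\le9/8 .
\end{equation}
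The term $\epsilon/8$ is needed only in part (b). The function $d_i=\sqrt{\ell_i}$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Factoring $d_i(a)^2-d_i(a')^2$ gives \eqref{eq:moderate} with $\kappa_i=2d_i(0)$. Since $d_i(0)\le d_i(A^*(x_i))+|A^*(x_i)|$, inequality \eqref{eq:target} gives $\|\kappa\|\le3+2\sqrt mK_1=B$.

So Theorem~\ref{thm:dec} applies. By \eqref{eq:decb}, with probability at least $0.99$ some $W$ and $z$ in line 7 satisfy
\begin{equation}\label{eq:found}
\E_i\,\ell_i(Wx_i+z)\le\sigma_*^2/\sigma^2+\epsilon/4 .
\end{equation}
The left side is $\sigma^{-2}$ times the cost of the corresponding candidate. That cost is at most $\sigma_*^2+\epsilon\sigma^2/4$, and \eqref{eq:sigma} gives (a).

(b) Run Algorithm~\ref{alg:main} with $\alpha'=\epsilon^2/(32m)$ in place of $\alpha$ and with $\Lambda=4/\epsilon$, and choose the output by $\cost_\epsilon$. Now put $\sigma_*^2=\OPT_{m,0}$ and choose $\sigma$ as before. An optimal solution has at least one subset with $\alpha'n$ or more points. Replace the model of every subset with fewer than $\alpha'n$ points by the model of such a subset. Every remaining model fits weight $\alpha'/2$ within $\sigma\sqrt{2/\alpha'}$.

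The replacement affects at most $m\alpha'n$ points, each of which has loss at most $\Lambda$. Since $\Lambda m\alpha'=\epsilon/8$, inequality \eqref{eq:target} still holds, and \eqref{eq:found} follows as before. Its right side is less than $2$, so at most $2n/\Lambda=\epsilon n/2$ points have loss $\Lambda$. The loss of the other points is not truncated. The candidate therefore has $\cost_\epsilon\le\sigma_*^2+\epsilon\sigma^2/4$, which gives (b).

The total failure probability is at most $0.05$. Each run makes $h+1$ calls to Algorithm~\ref{alg:list}, each taking time $O(n(2k)^{O(1)}h^2)$, and $O(h)$ further calls to \emph{Decouple}. Evaluating a candidate takes $O(nmk)$ operations, using linear-time selection for $\cost_\epsilon$. This proves the time bound.
\qed\end{proof}

\subsection{Two Further Consequences}

Both corollaries are proved in Appendix~\ref{app:cor}. In the first, the outliers may have arbitrary explanatory variables, as in \cite{KKK,RY,BKRTV}. Unlike those works, it uses clean unlabeled samples. These are available whenever the distribution is known and can be sampled.

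\begin{corollary}[List-decodable regression]\label{cor:list}
For every $\alpha\in(0,1]$ there is $C$ such that the following holds for every log-concave $\mu$ on $\R^k$ and every $n\ge(2k)^C$. Suppose that $\lceil\alpha n\rceil$ of $n$ given points have $x_i$ drawn independently from $\mu$ and satisfy $|y_i-f^*(x_i)|\le\sigma$ for a linear model $f^*$. The other points are arbitrary. Given $\sigma>0$ and $n$ fresh samples from $\mu$, one can compute at most $16/\alpha$ models such that, with probability at least $0.9$, one of them has
\[
\|f-f^*\|_\mu=O(\alpha^{-9/2}\sigma).
\]
The time is polynomial in $n$ and $\log(2+\max_i|y_i|/\sigma)$.
\end{corollary}

The second corollary extends the proper learner of \cite{DKKTZ} from the Gaussian to all log-concave distributions, with a much weaker dependence on $\epsilon$.

\begin{corollary}[Proper agnostic learning]\label{cor:proper}
Fix $\epsilon>0$ and $\chi:\{\pm1\}^m\to\{\pm1\}$. Let $(x,y)\in\R^k\times\{\pm1\}$ have any distribution in which $x$ is log-concave. With $(2k)^{C(m,\epsilon)}$ samples and time, one can find affine $f_1,\dots,f_m$ such that, with probability at least $0.9$, the error of the classifier $\chi(\mathrm{sign}\,f_1,\dots,\mathrm{sign}\,f_m)$ is within $\epsilon$ of the infimum over all classifiers of this form.
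\end{corollary}

\section{Conclusion and Future Work}

For log-concave explanatory variables, high dimension does not prevent nearly optimal multiple-model regression in polynomial time. The result needs no generative model for the responses and no condition on the shape of the subsets.

Three questions remain. First, the exponent $C$ comes from a qualitative approximation lemma and is very large, so the algorithm is not practical as it stands. Its best dependence on the parameters is open. For Corollary~\ref{cor:list}, a statistical query lower bound of $k^{\mathrm{poly}(1/\alpha)}$ indicates that the exponent must grow as $\alpha\to0$ \cite{DKPPS}. Second, the subsets of the output may be smaller than $\alpha n$, and the proof does not show how to enforce this bound on them. Third, it would be useful to remove the clean samples from Corollary~\ref{cor:list}.

\clearpage
\section*{Appendix}
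\appendix

\section{The Proofs of Lemmas \ref{lem:sample}--\ref{lem:small}}\label{app:design}

\begin{proof}[of Lemma~\ref{lem:sample}]
Take an $L^2(\mu)$-orthonormal basis $(p_a)$ of the polynomials of degree at most $D$. It has at most $(k+1)^D$ members. Let $Q_{ab}=\E\,p_ap_b$. Over the random sample, $Q$ has mean $I$. By the Cauchy--Schwarz inequality and (F2), each entry has variance at most $(4c)^{4D}/n$. So $\|Q-I\|_F^2$ has mean at most $(4c)^{4D}(k+1)^{2D}/n$. For $C_D=400(4c)^{4D}$, Markov's inequality gives $\|Q-I\|_F\le\frac12$ with probability at least $0.99$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:basic}]
Let $\mu$ be as in Definition~\ref{def:reg}. For a unit vector $u$ we have $\Em\langle u,x\rangle^2\le20$, so $\|\Sigma\|_{\rm op}\le20$. Apply regularity to $p-\Em p$ and to the partial derivatives of $p$. With (F1) this gives
\[
\Var\,p\le\E(p-\Em p)^2\le20\,\Var_\mu\,p\le20^3c\ln(2k)\,\E|\nabla p|^2 ,
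\]
which is \eqref{eq:poin}.

For a scalar affine $f$ and $j\le D$, regularity and (F2) give
\[
\E f^{2j}\le20\,\Em f^{2j}\le20\,(2cj)^{2j}\,(20\|f\|^2)^j .
\]
Since $(2j)^{2j}\le e^{2j}(2j)!$, this proves \eqref{eq:mom} in the scalar case. For $A=(f_1,\dots,f_m)$, apply the triangle inequality in $L^j$ to $|A|^2=\sum_lf_l^2$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:approx}]
Let $a=1/(4L)$. It is classical that the functions $q(s)e^{-a|s|}$, with $q$ a polynomial, are dense in $C_0(\R^m)$. Indeed, suppose that a finite signed measure $\nu$ annihilates all of them. The Fourier transform of $e^{-a|s|}\nu$ is analytic in a complex neighborhood of $\R^m$, and all its derivatives vanish at $0$. Hence $\nu=0$, and density follows from the Hahn--Banach theorem.

Choose $q$ with $|\varphi(s)-q(s)|\le\frac\eta3e^{a|s|}$ for all $s$. Put
\[
e_D(s)=\sum_{j=0}^D\frac{(2a|s|)^{2j}}{(2j)!}.
\]
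These functions increase to $\cosh(2a|s|)$, uniformly on balls. Comparing degrees shows that $(\varphi-q)^2\le\frac{\eta^2}2e_{\deg q+1}$ outside some ball. Inside this ball, $e_D\ge\frac14e^{2a|s|}$ for large $D$. So for some $D>\deg q$ we have $(\varphi-q)^2\le\frac{\eta^2}2e_D$ everywhere.

The moment bounds give $\mathrm E\,e_D(s)\le\sum_j4^{-j}=\frac43$, which proves the first claim. The polynomial $|\nabla q|^2$ has degree less than $2D$, so it is at most a constant multiple of $e_D$. This proves the second.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:small}]
Put $t=\beta/C_0$. If the claim fails, then after scaling $\|f\|=1$ and $|f|\le t$ on a set of weight at least $\beta$. Let $\varphi:\R\to[0,1]$ be continuous, equal to $1$ on $[-t,t]$ and zero outside $[-2t,2t]$.

By the proof of Lemma~\ref{lem:basic}, $f(x)$ satisfies the moment bounds of Lemma~\ref{lem:approx} with $L=C_0$, both on the design and under $\mu$. Take $q$ and $D$ from that lemma with $\eta=\sqrt t$. They depend only on $\beta$. Regularity, applied to the polynomial $q(f)$, gives
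\[
\sqrt\beta\le\|\varphi(f)\|\le\sqrt t+\|q(f)\|\le\sqrt t+\sqrt{20}\,\bigl(\|\varphi(f)\|_\mu+\sqrt t\bigr).
\]
Since $\|f\|_\mu\ge1/\sqrt{20}$, (F3) gives $\|\varphi(f)\|_\mu^2\le2\sqrt{20}\,ct$. Thus $\beta\le c't$, where $c'$ depends only on $c$. This is impossible when $C_0>c'$.
\qed\end{proof}

\section{The Proof of Theorem \ref{thm:dec}}\label{app:dec}

For a matrix $W$ write
\[
V=W^*-W,\qquad a_i=Wx_i,\qquad s_i=Vx_i+b^*,
\]
so that $A^*(x_i)=a_i+s_i$. Call $W$ \emph{admissible} if $\|V\|_F\le\|W^*\|_F$. The starting matrix is admissible. For admissible $W$ we have $\|a\|\le2B$ and $\|s\|\le B$. By \eqref{eq:mom}, also $(\E|s|^4)^{1/2}\le5C_0^2B^2$.

\paragraph{Choice of constants.}
Take an integer
\[
T\ge\frac3\epsilon\,(7B+\sqrt m)(\sqrt m+5C_0^2B^2),
\]
and let $Z=T^{-1}\mathbb Z^m\cap[-T,T]^m$. For $s\in\R^m$ let $\bar s$ be the nearest point of $[-T,T]^m$, and define
\[
\varphi_z(s)=\prod_{l=1}^m\max\{0,\ 1-T|\bar s_l-z_l|\},\qquad z\in Z .
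\]
These functions are continuous and nonnegative, and they sum to $1$ at every $s$. Put
\[
G=(5B+\sqrt mT)\sqrt mT,\qquad\gamma=\frac{\epsilon}{6|Z|}.
\]
Apply Lemma~\ref{lem:approx} to each $\varphi_z$ with $L=C_0B$ and $\eta=\gamma/G$. This gives polynomials $q_z$ and common values $D\ge2$ and $H$. None of these objects depends on $k$. Finally set
\[
\theta=\frac{\gamma}{2\sqrt mH},\qquad\lambda=\frac{\theta}{32PG^2},\qquad N=\Bigl\lfloor\frac{B^2}{\lambda\theta}\Bigr\rfloor+1 .
\]
Then $N=O(\ln(2k))$, so $(16m|Z|)^N=(2k)^{O(1)}$. Together with Lemma~\ref{lem:poisson}, this proves the bounds on the time and on the number of matrices.

\paragraph{Small covariances give the conclusion.}
Let $W$ be admissible. Define the coupled and decoupled losses, and their rounded versions, by
\begin{align*}
U&=\E_i\,\ell_i(a_i+s_i),&\hat U&=\E_i\sum_z\varphi_z(s_i)\,\ell_i(a_i+z),\\
U'&=\E_i\E_{i'}\,\ell_i(a_i+s_{i'}),&\hat U'&=\E_i\E_{i'}\sum_z\varphi_z(s_{i'})\,\ell_i(a_i+z).
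\end{align*}
If $\varphi_z(s)>0$, then $|z-\bar s|\le\sqrt m/T$. Also $|s-\bar s|\le|s|\,\mathbf 1\{|s|>T\}\le|s|^2/T$. For such $z$, inequality \eqref{eq:moderate} gives
\[
|\ell_i(a_i+z)-\ell_i(a_i+s)|\le(\kappa_i+2|a_i|+2|s|+\sqrt m)\,\frac{\sqrt m+|s|^2}{T}.
\]
Take $s=s_i$ or $s=s_{i'}$, and average. The Cauchy--Schwarz inequality and the choice of $T$ yield
\[
|U-\hat U|\le\epsilon/3,\qquad|U'-\hat U'|\le\epsilon/3 .
\]
Since $\sum_z\varphi_z=1$, subtracting $\ell_i(a_i)$ from every $\ell_i(a_i+z)$ lowers $\hat U$ and $\hat U'$ by the same amount. Hence
\[
\hat U-\hat U'=\sum_{z\in Z}\Cov\bigl(g_z,\varphi_z(s)\bigr),
\]
with $g_z$ as in Step 2 of \emph{Walk}.

Call an admissible $W$ \emph{finished} if each of these covariances is at most $2\gamma$ in absolute value. Then $|\hat U-\hat U'|\le\epsilon/3$. It follows that $U'\le U+\epsilon$, which is \eqref{eq:deca}. Also $\hat U'\le U+\epsilon$, and $\hat U'$ is a convex combination of the numbers $\E_i\,\ell_i(a_i+z)$. This gives \eqref{eq:decb}.

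\paragraph{A large covariance gives progress.}
Let $W$ be admissible but not finished, and take $z$ with $|\Cov(g_z,\varphi_z(s))|>2\gamma$. By \eqref{eq:moderate}, $|g_z(i)|\le(\kappa_i+2|a_i|+|z|)|z|$, so $\|g_z\|\le G$. By \eqref{eq:mom}, the vector $s_i$ satisfies the hypothesis of Lemma~\ref{lem:approx}. Replacing $\varphi_z$ by $q_z$ therefore changes the covariance by at most $G\eta=\gamma$.

Let $F$ solve \eqref{eq:poisson} for $g_z$. Use the test polynomial $p(x)=q_z(Vx+b^*)$, whose gradient at $x_i$ is $V^\top\nabla q_z(s_i)$. Then
\[
\gamma<\bigl|\Cov(g_z,p)\bigr|=\bigl|\E_i\langle V\nabla F(x_i),\nabla q_z(s_i)\rangle\bigr|\le H\,\|V\nabla F\| .
\]
So some row $v_j$ of $V$ has $\E\langle v_j,\nabla F\rangle^2\ge\gamma^2/(mH^2)=4\theta^2$.

Step 1 chooses this pair $(z,j)$ with probability $1/(m|Z|)$. Condition on this choice. The variable $X=\langle v_j,\xi\rangle$ is a linear combination of independent signs. It is symmetric, $\mathrm EX^2\ge4\theta^2$, and $\mathrm EX^4\le3(\mathrm EX^2)^2$. The Paley--Zygmund inequality gives
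\[
\Pr\{X\ge\theta\}\ge\tfrac12\cdot\bigl(\tfrac34\bigr)^2\cdot\tfrac13=\tfrac3{32}.
\]
By Lemma~\ref{lem:poisson}, $\mathrm E|\xi|^2=\E|\nabla F|^2\le PG^2$, so $\Pr\{|\xi|^2>32PG^2\}\le\frac1{32}$. With probability at least $\frac1{16}$, therefore,
\[
|v_j-\lambda\xi|^2\le|v_j|^2-2\lambda\theta+32\lambda^2PG^2=|v_j|^2-\lambda\theta .
\]

Thus, from any admissible matrix that is not finished, one step lowers $\|V\|_F^2$ by at least $\lambda\theta$ with probability at least $1/(16m|Z|)$. Such a step preserves admissibility. There cannot be $N$ such steps in a row from the start, because $N\lambda\theta>B^2\ge\|W^*\|_F^2$. So one run of \emph{Walk} visits a finished matrix with probability at least $(16m|Z|)^{-N}$. The probability that all runs fail is at most $\zeta$. \qed

\section{The Proof of Theorem \ref{thm:list}}\label{app:list}

Take $D$ large enough for the call to \emph{Decouple} in line 7 and for Lemma~\ref{lem:small} with $\beta=\alpha^2/16$. For affine $f$, that lemma reads
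\begin{equation}\label{eq:sb}
|f|\le u\text{ on a set of weight at least }\beta\quad\Longrightarrow\quad\|f\|\le\Gamma u .
\end{equation}

\paragraph{Size of the list.}
Consider models that each fit weight $\alpha/2$ within $u$ and have pairwise distances greater than $2\Gamma u$. By \eqref{eq:sb}, the sets fitted by two of them overlap in weight less than $\beta$. If there were $M=\lceil4/\alpha\rceil$ such models, the union of their sets would have weight at least
\[
\frac{M\alpha}2-\binom M2\beta=\frac{M\alpha}2\Bigl(1-\frac{(M-1)\alpha}{16}\Bigr)\ge\frac32 .
\]
So there are fewer than $4/\alpha$. With $u=t/2$, this shows that $|\mathcal L|\le4/\alpha$ in every round. The running time is then $O(n(2k)^{O(1)}R\log(2R))$, and $R=O(\log(2+\|y\|/\sigma))$.

\paragraph{Following one model.}
Fix $f^*$ that fits weight $\alpha$ within $\sigma$. The invariant is that
\begin{equation}\label{eq:inv}
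\|f^*-f_0\|\le3\Gamma t\quad\text{for some }f_0\in\mathcal L .
\end{equation}
The points with $|y_i|>\|y\|\sqrt{2/\alpha}$ have weight at most $\alpha/2$. So for the initial $t$ we have $|f^*|\le t$ on a set of weight at least $\alpha/2$. By \eqref{eq:sb}, the invariant holds initially with $f_0=0$.

Suppose that \eqref{eq:inv} holds at the start of a round. In every round $\sigma\le\delta t$. Let $A^*=(f^*-f_0)/t=W^*x+b^*$, so that $\|A^*\|\le3\Gamma\le1/\delta$. The losses in line 6 are $(1/\delta)$-Lipschitz, hence $(1/\delta)$-moderate. On a set of weight at least $\alpha$ we have $|r_i-A^*(x_i)|\le\delta$, so $\E_i\,\ell_i(A^*(x_i))\le-\alpha$. By \eqref{eq:deca}, with probability at least $1-\zeta$ some returned $W$ satisfies
\[
\E_i\E_{i'}\,\psi\bigl(r_i-Wx_i-b^*-(W^*-W)x_{i'}\bigr)\ge\alpha/2 .
\]
Fix an index $i$ for which the inner average is at least $\alpha/2$. The affine function $x\mapsto r_i-Wx_i-b^*-(W^*-W)x$ is then at most $2\delta$ in absolute value on a set of weight at least $\alpha/2$. Its norm is at least $|W^*-W|$. Hence \eqref{eq:sb} gives $|W^*-W|\le2\Gamma\delta=\rho/2$.

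Some $b$ in line 8 is within $\rho/2$ of $b^*$. So $\mathcal C$ contains a model $f$ with $\|f-f^*\|\le\rho t$. The points with $|f-f^*|>t/4$ have weight at most $16\rho^2=\alpha/4$. Since $\sigma\le t/4$, the model $f$ fits weight $\alpha/2$ within $t/2$, and it survives line 9. By maximality, the new list has a member within distance $\Gamma t+\rho t\le3\Gamma t/2$ of $f^*$. This is \eqref{eq:inv} for the new value of $t$.

At the end $t=\sigma/(2\delta)$. So $f^*$ is within $3\Gamma\sigma/(2\delta)$ of a returned model, except with probability at most $R\zeta=\alpha/400$.

\paragraph{All models at once.}
Among the models that fit weight $\alpha$ within $\sigma$, choose in advance a maximal family with pairwise distances greater than $2\Gamma\sigma$. It has at most $4/\alpha$ members. With probability at least $0.99$, the conclusion above holds for all of them. Every model that fits weight $\alpha$ within $\sigma$ is then within
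\[
2\Gamma\sigma+\frac{3\Gamma\sigma}{2\delta}\le\frac{2\Gamma\sigma}{\delta}=K(\alpha)\sigma
\]
of a returned model. \qed

\section{The Proofs of Corollaries \ref{cor:list} and \ref{cor:proper}}\label{app:cor}

\begin{proof}[of Corollary~\ref{cor:list}]
Take $D$ from Theorem~\ref{thm:list} for the weight $\alpha/4$. Let $S$ be the set of the $\lceil\alpha n\rceil$ good points, and let $\E'$ be the average over the fresh samples. With probability at least $0.98$, the conclusion of Lemma~\ref{lem:sample} holds for both samples. Then
\[
\sum_{i\in S}p(x_i)^2\le3|S|\,\E'p^2\qquad\text{whenever }\deg p\le D .
\]
Apply the standard filter \cite{DKbook}. Start with weights $w_i=1$ on the given points. While some $p$ of degree at most $D$ has $\sum_iw_ip(x_i)^2>6n\,\E'p^2$, multiply each $w_i$ by
\[
1-\frac{p(x_i)^2}{\max\{p(x_l)^2:w_l>0\}} .
\]
Such a $p$ is found by testing a quadratic form for semidefiniteness. Each iteration turns a positive weight into zero, so there are at most $n$ iterations. In each, the share of the removed weight that comes from $S$ is at most $3|S|/(6n)$. At most $n$ is removed in total, so $S$ keeps weight at least $|S|/2$.

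Add the fresh samples, each with weight $1$ and response $0$. Divide by the total weight, which lies between $n$ and $2n$. The resulting design has $\frac12\E'p^2\le\E p^2\le7\,\E'p^2$ for $\deg p\le D$. It is therefore $D$-regular, with the distribution $\mu$. On this design $f^*$ fits weight $\alpha/4$ within $\sigma$. Apply Theorem~\ref{thm:list}, and use $\|f-f^*\|_\mu\le\sqrt{20}\,\|f-f^*\|$.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:proper}]
Assume $\epsilon\le1$ and put $\epsilon'=\epsilon/5$. The classifiers in question have VC dimension $O(mk\log(2m))$. So with probability at least $0.98$, a sample of size $(2k)^C$ is $D$-regular for the $D$ needed below, and all their empirical errors are within $\epsilon'$ of their true errors.

Take $f_1^*,\dots,f_m^*$ whose true error is within $\epsilon'$ of the infimum. Scale them so that $\|f_j^*\|=1$, replacing a zero function by the constant $\mathrm{sign}\,0$. Put $u=\epsilon'/(2mC_0)$. By Lemma~\ref{lem:small} with $\beta=\epsilon'/m$, the points at which some $|f_j^*|\le u$ have weight less than $\epsilon'$.

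Let $E_i=\{a\in\R^m:\chi(\mathrm{sign}\,a)\ne y_i\}$, which is a union of orthants. Define
\[
\ell_i(a)=\max\{0,\ 1-\mathrm{dist}(a,E_i)/u\},
\]
with $\ell_i=0$ if $E_i$ is empty. This loss is $(1/u)$-Lipschitz and is at least the classification loss. It vanishes when $a\notin E_i$ and all $|a_j|>u$. So its average at $A^*=(f_1^*,\dots,f_m^*)$ exceeds the empirical error of $A^*$ by at most $\epsilon'$.

Run \emph{Decouple} with $B=1/u\ge\sqrt m$, accuracy $\epsilon'$ and $\zeta=0.01$. Return the map $Wx+z$ of least empirical error. By \eqref{eq:decb}, that error exceeds the empirical error of $A^*$ by at most $2\epsilon'$. Its true error is therefore within $5\epsilon'=\epsilon$ of the infimum.
\qed\end{proof}

\end{document}
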